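# Fusing two high-dimensional Gaussian posteriors takes Θ(d√κ log(κ/ε)) bits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Information fusion; Bayesian reinforcement learning; Decentralized training; Communication complexity; Distributed optimization

## Abstract

Fused Bayesian learners combine Gaussian posteriors of a policy gradient by exchanging $d\times d$ precision matrices. Exchanging only vectors also yields the fused mean, but takes many rounds. We study the communication required when agents may use any randomized interactive protocol. Two agents hold Gaussian posteriors on $\mathbb R^d$, with means in the unit ball and precision matrices between $I$ and $\kappa I$. One agent must find the mean of their Kullback–Leibler barycenter to Mahalanobis error $\varepsilon\le1$. Let $\kappa$ exceed an absolute constant. For $\kappa\le d^{1/9}$ and $\varepsilon\ge1/d$, we prove that the worst-case cost is $\Theta(d\sqrt\kappa\log(\kappa/\varepsilon))$ bits, with no limit on the number of rounds. For $d\ge(\kappa/\varepsilon)^6$, we prove that every protocol with at most $\frac1{50}\sqrt\kappa\ln(\kappa/\varepsilon)$ messages needs more than $d^2(\varepsilon/\kappa)^5$ bits. Both lower bounds apply to distributed smooth strongly convex optimization. There, to our knowledge, the factor $\sqrt\kappa$ had been proved necessary only for restricted classes of algorithms.

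## 1. Introduction

Decentralized training distributes a learning task over agents that collect their own data and exchange summaries. In reinforcement learning (RL), these summaries are usually parameter vectors [2]. Saucan, Das, and Win [1] proposed fused Bayesian-learner architectures (FBLAs), in which agents combine entire Gaussian posteriors of the policy gradient [3]. Their fusion rule is the Kullback–Leibler divergence (KLD) barycenter. It coincides with covariance intersection [4], the optimal family of conservative linear rules for two estimates [5]. Its price is a message of size $O(d^2)$ for $d$ policy parameters. Whether this price can be avoided determines how well posterior fusion scales to large policies.

The fused mean minimizes a sum of quadratics, so accelerated gradient methods find it with $O(\sqrt\kappa\log(\kappa/\varepsilon))$ vector exchanges. Round lower bounds with the same factor $\sqrt\kappa$ are known when iterates must lie in prescribed linear spans [6,7]. Recent bounds for directed networks make a similar assumption [8]. Other bounds allow the input to be accessed only through matrix–vector products [9]. These results do not cover an agent that inspects its whole precision matrix and sends an arbitrary encoding of it.

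Less is known for unrestricted protocols. The bit lower bounds of Tsitsiklis and Luo [10] and of Korhonen and Alistarh [11] are, for two agents, of order $d$ times a logarithm. Bounds of order $d^2$ are known for regression with no bound on the condition number [12,13], for a single round [6], and for one-pass streaming [14]. They leave open whether interaction could reduce the cost to $d$ times a polylogarithm of $d$, $\kappa$, and $1/\varepsilon$.

In this work we show that it cannot. For $\kappa$ above an absolute constant and $\varepsilon\le1$, our contributions are:

- a lower bound of order $d\sqrt\kappa\log(\kappa/\varepsilon)$ bits for all protocols, when $\kappa\le d^{1/9}$ and $\varepsilon\ge1/d$, together with an architecture that attains it;
- a lower bound of $d^2(\varepsilon/\kappa)^5$ bits for all protocols with at most $\frac1{50}\sqrt\kappa\ln(\kappa/\varepsilon)$ messages, when $d\ge(\kappa/\varepsilon)^6$.

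The closest work is that of Arjevani and Shamir [6]. For two agents with unrelated quadratics in high dimension, our second result replaces their span assumption by a bit budget. It also extends their single-round $\Omega(d^2)$ bound to many rounds. Our first result is, to our knowledge, the first bit lower bound for this problem that grows polynomially in $\kappa$.

The proof gives each agent a random orthogonal matrix and follows the conditional means of these matrices given the conversation. Their expected squared Frobenius norms are bounded by a constant times the number of bits per dimension. We show that their product remains almost nilpotent. A correct answer, however, forces this product to have an approximate eigenvalue near one. A determinant inequality shows that both properties can hold only if the Frobenius norms are large.

Sec. 2 provides background. Sec. 3 presents the architecture and the lower bounds, and Sec. 4 applies them to networks. All proofs are in the appendices.

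## 2. Background

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm. Also, $\langle X,Y\rangle=\operatorname{tr}X^\top Y$ and $\|x\|_\Lambda^2=x^\top\Lambda x$. The singular values of an $n\times n$ matrix are $\sigma_1\ge\dots\ge\sigma_n$. A *contraction* is a matrix of operator norm at most one. All implied constants are absolute. The unit sphere of $\mathbb R^p$ has a $\delta$-net of size at most $(1+2/\delta)^p$, and $\|M\|\le2\max u^\top Mv$ when $u,v$ range over $\frac14$-nets [21, Ch. 4].

*Posterior fusion.* Agent $i\in\{1,2\}$ holds a Gaussian posterior with mean $m_i\in\mathbb R^d$ and precision $\Lambda_i$. The equally weighted KLD barycenter is Gaussian [1, Prop. 3], with

$$\Lambda_{\mathrm F}=\tfrac12(\Lambda_1+\Lambda_2),\qquad m_{\mathrm F}=(\Lambda_1+\Lambda_2)^{-1}(\Lambda_1m_1+\Lambda_2m_2).\tag{1}$$

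We use the following assumptions throughout.

A.1) The posteriors satisfy $\|m_i\|\le1$ and $I\preceq\Lambda_i\preceq\kappa I$.

A.2) We have $0<\varepsilon\le1$ and $\kappa\ge\kappa_0$, where $\kappa_0$ is a sufficiently large absolute constant.

We write $K\triangleq\kappa/\varepsilon$.

*Communication protocols.* The agents exchange binary messages. The preceding messages and the shared randomness determine the next sender and a prefix-free set of possible messages. The message sent is any measurable function of the sender's posterior, the preceding messages, and private or shared randomness. Local computation is unrestricted.

At the end, a designated agent outputs $\hat m$, which may depend on its own posterior. The protocol is an *$\varepsilon$-fusion protocol* if, for every input satisfying A.1),

$$\mathbb P\{\|\hat m-m_{\mathrm F}\|_{\Lambda_{\mathrm F}}\le\varepsilon\}\ge2/3.\tag{2}$$

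The event in (2) says that replacing $m_{\mathrm F}$ by $\hat m$ changes the barycenter by at most $\varepsilon^2/2$ in KLD. The numbers of bits and of messages are counted in the worst case.

One message of $O(d^2\log K)$ bits suffices. An agent sends a point of a $\delta$-net of the posteriors allowed by A.1), which changes $m_{\mathrm F}$ by at most $2\kappa\delta$. It then suffices to take $\delta=\varepsilon/(2\kappa^{3/2})$.

## 3. The cost of fusion

Sec. 3.1 gives an architecture that exchanges only vectors. Sec. 3.2 constructs posteriors that are hard to fuse, and Sec. 3.3 states the lower bounds.

### 3.1. A quantized fusion architecture

Define the local gradients $g_i(y)=\Lambda_i(y-m_i)/(8\kappa)$. Algorithm 1 combines Nesterov's method [15] with differential quantization and error feedback, a combination studied by Lin, Kostina, and Hassibi [16]. We need a two-agent version that sends $O(1)$ bits per coordinate and iteration, uniformly in $\kappa$.

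> **Algorithm 1** (executed at each agent $i$).
>
> Set $\beta=1-1/(4\sqrt\kappa)$, $x_0=x_{-1}=0$, and $\hat g_{i,-1}=n_{i,-1}=0$. For $t=0,\dots,L-1$:
>
> 1. Set $y_t=x_t+\beta(x_t-x_{t-1})$ and $\delta_t=\kappa\beta^{t/2}/\sqrt d$.
> 2. Form $c_{i,t}=g_i(y_t)-n_{i,t-1}-\hat g_{i,t-1}$.
> 3. Round each coordinate of $c_{i,t}$, independently and without bias, to an adjacent point of $\delta_t\mathbb Z$. Write the result as $c_{i,t}+n_{i,t}$.
> 4. Send the integer vector $(c_{i,t}+n_{i,t})/\delta_t$ in signed unary code.
> 5. For $j=1,2$, set $\hat g_{j,t}=\hat g_{j,t-1}+c_{j,t}+n_{j,t}$.
> 6. Set $x_{t+1}=y_t-\hat g_{1,t}-\hat g_{2,t}$.
>
> Return $x_L$.

**Proposition 1.** *For suitable $L=O(\sqrt\kappa\log K)$, Algorithm 1, aborted if it exceeds a suitable budget of $O(dL)$ bits, is an $\varepsilon$-fusion protocol.*

### 3.2. Hard posteriors

Let $n=\lfloor d/2\rfloor$. If $d$ is odd, give the last coordinate mean zero and precision one at both agents, and ignore it. Agents 1 and 2 receive independent Haar-distributed orthogonal $n\times n$ matrices $U$ and $V$, respectively. Fix a unit vector $e\in\mathbb R^n$, and set

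$$Q=I-ee^\top,\qquad \bar e=(e,0),\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad q=\rho^2,$$

$$S_1=\begin{pmatrix}0&0\\U&0\end{pmatrix},\qquad S_2=\begin{pmatrix}0&QV\\0&0\end{pmatrix}.$$

The local posteriors are

$$m_1=0,\qquad m_2=\bar e,\qquad \Lambda_i=\frac{(1+\rho^2)I-2\rho(S_i+S_i^\top)}{(1-\rho)^2}.\tag{3}$$

They satisfy A.1), since $\|S_i+S_i^\top\|\le1$. Both means are public, so the difficulty lies entirely in the precisions. The construction is a randomized version of Nesterov's tridiagonal quadratic [15], split between two agents as in [6].

**Proposition 2.** *Let $d\ge K^6$. An $\varepsilon$-fusion protocol with $C$ bits and $T$ messages yields a deterministic protocol on $(U,V)$ with at most $C+d\log_2(6K)+3$ bits and $T+2$ messages that has the following property. For every $\sigma$-field $\mathcal F$ containing its transcript, the matrix $W=\mathbb E\{QV\mid\mathcal F\}\,\mathbb E\{U\mid\mathcal F\}$ satisfies*

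$$\sigma_n(qI-W)\le64\,\kappa^{-1/2}K^{-1/4}\tag{4}$$

*with probability at least $0.6$.*

### 3.3. Theoretical guarantees

Consider any deterministic protocol on $(U,V)$ with $C$ bits. Pad it with empty messages so that every execution has the same number $T$ of messages. The first lemma adds information to the conversation so that both conditional laws remain concentrated. It is in the spirit of the measure decompositions of Austin [17] and Eldan [18].

**Lemma 3.1.** *Let $s\ge1$ and $\tau=\sqrt{24s/n}$. There is a filtration $(\mathcal F_t)_{t=0}^T$, with $\mathcal F_0$ trivial and $\mathcal F_t$ containing the first $t$ messages, such that the contractions $A_t=\mathbb E\{U\mid\mathcal F_t\}$ and $B_t=\mathbb E\{QV\mid\mathcal F_t\}$ satisfy the following.*

(i) *The matrices $U,V$ are independent given $\mathcal F_t$. At each step, at most one of their conditional laws changes.*

(ii) *For every $\mathcal F_t$-measurable $X$ with $\|X\|_{\mathrm F}\le1$,*
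$$\mathbb P\{\langle X,U-A_t\rangle>\tau\mid\mathcal F_t\}\le e^{-s},$$
*and likewise for $QV-B_t$.*

(iii) $\mathbb E\{\|A_T\|_{\mathrm F}^2+\|B_T\|_{\mathrm F}^2\}\le9C/n$.

Fix $R\ge\max\{1,180C/n\}$, and define

$$W=B_TA_T,\qquad \mathcal G=\Big\{\max_t\big(\|A_t\|_{\mathrm F}^2+\|B_t\|_{\mathrm F}^2\big)\le R\Big\}.$$

Doob's maximal inequality gives $\mathbb P\{\mathcal G\}\ge0.95$. On $\mathcal G$ we have $\|W\|_*\le R$. The next lemma shows that $W$ is almost nilpotent in two senses. The first does not depend on the number of messages.

**Lemma 3.2.**

(i) *Take $s=2\ln n$, and suppose $\gamma\triangleq(48\ln n+8)/n\le1$. For every $k\ge1$,*
$$\mathbb E\{|\operatorname{tr}W^k|\,\mathbf 1_{\mathcal G}\}\le6k^{5/2}R^{3/2}\gamma^{1/4}.$$

(ii) *Take $s=6\lceil\sqrt{Rn}\rceil$, and suppose $R\le n$. Then*
$$\mathbb E\{\|W^{T+1}\|\,\mathbf 1_{\mathcal G}\}\le40T^2(R/n)^{1/4}.$$

The last lemma is deterministic. It is related to bounds for nilpotent and non-normal matrices in [19,20], with the trace norm taking the role of the nilpotency order or dimension.

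**Lemma 3.3.** *Let $0<q<1$, and let $W$ be an $n\times n$ contraction with $\|W\|_*\le R$. If*

$$\sum_{k\ge1}\frac{q^k}{k}|\operatorname{tr}W^k|\le\frac1{32}\exp\big(-(q^{-6}-1)R\big),\tag{5}$$

*then*

$$\sigma_n(qI-W)\ge\frac{q(1-q)}6\exp\big(-(q^{-2}-1)R\big).$$

Comparing these lemmas with (4) gives the main results.

**Theorem 3.4 (Bits).** *Under A.1)–A.2), suppose $\kappa\le d^{1/9}$. Every $\varepsilon$-fusion protocol, with any number of messages, uses at least*

$$c\,d\sqrt\kappa\,\ln\min\{\kappa/\varepsilon,\ d\}$$

*bits, where $c>0$ is an absolute constant. If also $\varepsilon\ge1/d$, the minimum cost is $\Theta(d\sqrt\kappa\log(\kappa/\varepsilon))$ bits.*

**Theorem 3.5 (Messages).** *Under A.1)–A.2), suppose $d\ge(\kappa/\varepsilon)^6$. Every $\varepsilon$-fusion protocol with at most $\frac1{50}\sqrt\kappa\ln(\kappa/\varepsilon)$ messages uses more than $d^2(\varepsilon/\kappa)^5$ bits.*

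## 4. Consequences for decentralized learning

### 4.1. Networks of fused learners

Consider any network with an even number of equally weighted agents, and split it into halves. Give every agent in half $i$ the posterior $(m_i,\Lambda_i)$. The barycenter is then (1). Two parties can simulate the halves with two messages per synchronous round. Thus both theorems bound the worst-case traffic across every bisection, provided that silence and timing carry no uncounted information.

In particular, fix $\kappa$ and $\varepsilon$ as in A.2), and let $d$ grow. An architecture that attains (2) with $o(d^2)$ bits across a bisection needs $\Omega(\sqrt\kappa\log K)$ rounds. This includes architectures that send sketches or low-rank approximations of the precisions within that budget. To finish in substantially fewer rounds, quadratic communication as in [1] is necessary.

These are worst-case statements, and similar local precisions can be cheaper to fuse [6]. The Bayesian actor-critic model does not exclude the precisions in (3). With one-step episodes, the Fisher kernel alone, and identity Fisher matrix, its posterior precision [1, Eq. (9b)] is $I+\sigma^{-2}ZZ^\top$. Here $Z$ is the matrix of scores and $\sigma^2$ is the noise variance. Every matrix $\Lambda\succeq I$ has this form.

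### 4.2. Distributed optimization

The functions $f_i(x)=\frac12\|x-m_i\|_{\Lambda_i}^2$ are $1$-strongly convex and $\kappa$-smooth. Their average $f$ satisfies

$$f(x)-\min f=\tfrac12\|x-m_{\mathrm F}\|_{\Lambda_{\mathrm F}}^2.$$

Theorems 3.4 and 3.5 therefore apply, in their stated ranges, to finding an $\varepsilon^2/2$-minimizer of the average of two such functions. For quadratics in the range where Theorem 3.4 is tight, quantized acceleration is bit-optimal up to a constant among all protocols.

## 5. Conclusion

We determined, up to a constant, the bit cost of fusing two Gaussian posteriors for $\kappa_0\le\kappa\le d^{1/9}$ and $1/d\le\varepsilon\le1$. We also showed that, for fixed $\kappa\ge\kappa_0$ and $\varepsilon\le1$, substantially improving on the accelerated round count requires $\Omega(d^2)$ bits. The exponents and constants have not been optimized. For $\kappa>d^{1/9}$ and large $d$, monotonicity gives $\Omega(d^{19/18}\log d)$ bits. We have not proved that the cost is $d\min\{d,\sqrt\kappa\}$, up to logarithms, throughout that remaining range.

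## Appendix A. Proof of Proposition 1

Lines 2 and 5 give $\hat g_{i,t}=g_i(y_t)+n_{i,t}-n_{i,t-1}$.Let $\lambda\in[1/(4\kappa),1/4]$ be an eigenvalue of $\Lambda_{\mathrm F}/(4\kappa)$. Let $\xi_t$ and $\nu_t$ be the components of $x_t-m_{\mathrm F}$ and $n_{1,t}+n_{2,t}$ along a corresponding unit eigenvector. Then

$$\xi_{t+1}=a_1\xi_t-a_2\xi_{t-1}-(\nu_t-\nu_{t-1}),$$

where $a_1=(1-\lambda)(1+\beta)$ and $a_2=(1-\lambda)\beta$. The $\nu_t$ are martingale differences of variance at most $\delta_t^2$.

Since $1-\beta\le\sqrt\lambda/2$, we have $0\le1-a_1/2\le\frac34\sqrt\lambda$ and $1-a_2\le\sqrt\lambda$. Also, $1-a_1+a_2=\lambda$. Hence $z^2-a_1z+a_2$ has a root $\zeta$ with

$$|\zeta|^2=(1-\lambda)\beta,\qquad|1-\zeta|^2=\lambda,\qquad\operatorname{Im}\zeta\ge\sqrt\lambda/2.$$

The impulse response is $h_j=\operatorname{Im}(\zeta^{j+1})/\operatorname{Im}\zeta$ for $j\ge-1$, and zero earlier. Writing $\nabla$ for the backward difference,

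$$\xi_t=\big(\nabla h_t+(1-a_2)h_{t-1}\big)\xi_0-\sum_{j=0}^{t-1}(\nabla h_j)\,\nu_{t-1-j}.$$

The coefficient of $\xi_0$ has magnitude at most $4\beta^{t/2}$. Moreover, $|\nabla h_j|\le2|\zeta|^j$, and $|\nabla^2h_j|\le2\sqrt\lambda\,|\zeta|^{j-1}$ for $j\ge1$. Consequently,

$$\sum_{j\ge0}|\nabla^2h_j|^2\beta^{-j}\le1+4/\beta.$$

Summing over eigenvectors and using $\|m_{\mathrm F}\|\le\kappa$ gives

$$\mathbb E\|x_t-m_{\mathrm F}\|^2=O\big((t+1)\kappa^2\beta^t\big),\qquad\mathbb E\|x_t-x_{t-1}\|^2=O(d\delta_t^2).$$

For $t\ge1$,

$$c_{i,t}=g_i(y_t)-g_i(y_{t-1})-2n_{i,t-1}+n_{i,t-2},$$

and $\|c_{i,0}\|\le1$. Therefore $\mathbb E\|c_{i,t}+n_{i,t}\|^2=O(d\delta_t^2)$. By Cauchy–Schwarz, each unary message has expected length $O(d)$.

Choose $L=O(\sqrt\kappa\log K)$ so that $\kappa\,\mathbb E\|x_L-m_{\mathrm F}\|^2\le\varepsilon^2/6$. Set the budget to six times the bound on the expected total length. By Markov's inequality, excessive error and abortion each have probability at most $1/6$. ∎

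## Appendix B. Proof of Proposition 2

*A least-squares identity.* Let $S=S_1+S_2$ and $w=(0,V^\top e)$. Then

$$SS^\top=I-\bar e\bar e^\top,\qquad S^\top S=I-ww^\top,\qquad S^\top\bar e=0.$$

It follows that

$$\Lambda\triangleq(1-\rho)^2\Lambda_{\mathrm F}=(\rho I-S)(\rho I-S)^\top+\bar e\bar e^\top.$$

Since $(S_2+S_2^\top)\bar e=0$, we have $m_{\mathrm F}=\frac{1+\rho^2}2x^*$ with $x^*=\Lambda^{-1}\bar e$. Completing the square gives

$$J(x)\triangleq\|S^\top x-\rho x\|^2+(\bar e^\top x-1)^2=J(x^*)+\|x-x^*\|_\Lambda^2.\tag{B.1}$$

*The minimum is small.* The vector $z=(I-\rho S)^{-1}\bar e$ satisfies $\bar e^\top z=1$ and $S^\top z=\rho z-\rho w(w^\top z)$. Thus $J(x^*)\le(w^\top z)^2$. With the Haar matrix $O=VU$,

$$w^\top z=\rho\sum_{j\ge0}q^j\,e^\top Op_j,\qquad p_j=(QO)^je.$$

Choose orthonormal vectors $f_0=e,f_1,\dots$ by Gram–Schmidt, so that $p_j\in\operatorname{span}(f_0,\dots,f_j)$ and $f_j$ is determined by $Of_0,\dots,Of_{j-1}$. Given these images, $Of_j$ is uniform on the unit sphere of their orthogonal complement. The images therefore form a uniformly random orthonormal frame. Since $\|p_j\|\le1$,

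$$\mathbb E(e^\top Op_j)^2\le(j+1)/n.$$

This also holds trivially for $j\ge n$. Minkowski's inequality and Cauchy–Schwarz now give

$$\mathbb EJ(x^*)\le\frac1{n(1-q)^3}\le\frac{\kappa^{3/2}}n.$$

As $d\ge K^6$, we have $J(x^*)\le9\varepsilon^2/\kappa$ with probability at least $0.95$.

*An approximate eigenvector.* Fix the protocol's randomness so that it succeeds with probability at least $2/3$ over $(U,V)$. Put $x=2\hat m/(1+\rho^2)$. On success, $\|x-x^*\|_\Lambda\le4\varepsilon/\sqrt\kappa$. By (B.1), with probability at least $0.6$,

$$\|S^\top x-\rho x\|\le\delta,\qquad|\bar e^\top x-1|\le\delta,\qquad\delta\triangleq5\varepsilon/\sqrt\kappa.$$

On this event,

$$(1-\delta)^2\le(\bar e^\top x)^2=\|x\|^2-\|S^\top x\|^2\le\frac{4\|x\|^2}{\sqrt\kappa}+2\delta\|x\|.$$

For large $\kappa_0$, this forces $\|x\|\ge\kappa^{1/4}/3$.

The designated agent sends the point $y=(u,v)$ nearest to $x/\|x\|$ in a fixed $\frac12\varepsilon\kappa^{-3/4}$-net of the unit sphere, or any net point if $x=0$. The net has at most $(6K)^{2n}$ points. On the preceding event,

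$$\|S^\top y-\rho y\|\le16\varepsilon\kappa^{-3/4}\le\eta\triangleq16\kappa^{-1/2}K^{-1/4}.$$

Each agent also sends one bit, stating whether its own inequality holds:

$$\|U^\top v-\rho u\|\le\eta,\qquad\|V^\top Qu-\rho v\|\le\eta.\tag{B.2}$$

Both bits are affirmative with probability at least $0.6$. On that event, convexity shows that (B.2) remains true with $U$ and $QV$ replaced by their conditional means given $\mathcal F$. These means are contractions, so $\|W^\top u-qu\|\le2\eta$. Finally, $\rho\|v\|\le\|u\|+\eta$ implies $\|u\|\ge1/2$ for large $\kappa_0$. This proves (4). ∎

## Appendix C. Proof of Lemma 3.1

*Conditional means and entropy.* A standard Gaussian matrix has polar decomposition $G=UH$, with $U$ Haar and independent of $H$. By symmetry, $\mathbb EH=\alpha I$. We have $\mathbb E\operatorname{tr}H^2=n^2$ and $\mathbb E\operatorname{tr}H^4=n^2(2n+1)$, so Hölder's inequality gives $\alpha^2\ge n/3$. Since $\mathbb E\{G\mid U\}=\alpha U$, Jensen's inequality yields

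$$\mathbb E\exp\langle X,U\rangle\le\exp\big(3\|X\|_{\mathrm F}^2/(2n)\big).\tag{C.1}$$

In particular, (ii) holds at time zero.

Let $M$ be the conditional mean of the pair $(U,V)$ on an event of probability $p$. Jensen's inequality and (C.1) give $p\exp\langle X,M\rangle\le\exp(3\|X\|_{\mathrm F}^2/(2n))$ for every pair $X$. Taking $X=nM/3$ gives

$$\|M\|_{\mathrm F}^2\le\frac6n\ln\frac1p.\tag{C.2}$$

*Refining the transcript.* After a message of agent 1, let $A$ be the current conditional mean of $U$. Suppose that, for some $X$ with $\|X\|_{\mathrm F}=1$, the event $\{\langle X,U-A\rangle>\tau\}$ has conditional probability $p>e^{-s}$. Choose such an $X$ as a function of the current transcript, and let agent 1 announce whether the event occurs. Repeat, updating $A$, until no such $X$ exists. After messages of agent 2, do the same for $V$.

Each extra bit increases the conditional expectation of $\|M\|_{\mathrm F}^2$ by at least $p\tau^2$, where $M$ is the current conditional mean of the pair. Since $\|M\|_{\mathrm F}^2\le2n$, the expected number of extra bits is finite.

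Let $\mathcal F_t$ be generated by the transcript after message $t$ and its extra bits. Every transcript specifies a product set of inputs, and step $t$ restricts only the sender's factor. This proves (i). Claim (ii) holds by construction and because $\|QX\|_{\mathrm F}\le\|X\|_{\mathrm F}$.

Let $r=\mathbb E\|M\|_{\mathrm F}^2$ at the end, and let $h$ be the entropy of the refined transcript in nats. An extra bit has conditional entropy at most $p\ln(e/p)\le2sp$. The chain rule and (C.2) give

$$h\le C\ln2+\frac{2s}{\tau^2}r=C\ln2+\frac{nr}{12},\qquad r\le\frac{6h}n.$$

Hence $r\le12C\ln2/n\le9C/n$, which implies (iii). ∎

## Appendix D. Proof of Lemma 3.2

*Claim (i).* For $\|X\|_{\mathrm F}=1$ we have $|\langle X,U-A_t\rangle|\le2\sqrt n$. Lemma 3.1(ii) therefore gives, for every $\mathcal F_t$-measurable $X$,

$$\mathbb E\{\langle X,U-A_t\rangle^2\mid\mathcal F_t\}\le(\tau^2+8ne^{-s})\|X\|_{\mathrm F}^2=\gamma\|X\|_{\mathrm F}^2.\tag{D.1}$$

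The same holds for $QV-B_t$.

Set $\theta=(R/k)^{1/2}\gamma^{1/4}$, and divide time into phases. A phase ends at time $T$, or as soon as one of $A_t,B_t$ is more than $\theta$ from its value at the start of the phase in Frobenius norm. The phase boundaries are stopping times.

For a given phase, let $A,B$ be the initial values and $\Delta,\Gamma$ their total increments. Put $a=\|\Delta\|_{\mathrm F}$ and $b=\|\Gamma\|_{\mathrm F}$. The last step of a phase changes only one matrix, so

$$\min\{a,b\}\le\theta.\tag{D.2}$$

By orthogonality of martingale increments,

$$\mathbb E\sum_{\text{phases}}(a^2+b^2)\le R,\qquad\mathbb E\{\#\text{phases}\}\le1+\frac R{\theta^2}\le\frac{2R}{\theta^2}.\tag{D.3}$$

Below we sum only over phases that start with $\|A\|_{\mathrm F}^2+\|B\|_{\mathrm F}^2\le R$. This condition is determined at the start of the phase, and it always holds on $\mathcal G$. Write $\mathbb E_0$ for expectation conditional on the start of the phase.

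By Jensen's inequality, (D.1) also holds for $\Delta$ and $\Gamma$. Applying it entry by entry gives

$$\mathbb E_0\{\|B\Delta B\|_{\mathrm F}^2+\|A\Gamma A\|_{\mathrm F}^2\}\le\gamma(\|B\|_{\mathrm F}^4+\|A\|_{\mathrm F}^4)\le\gamma R^2.\tag{D.4}$$

For $x,y\in[0,1]$, define

$$\varphi(x,y)=\operatorname{tr}\big[(B+y\Gamma)(A+x\Delta)\big]^k.$$

Both factors are contractions. Each derivative of order $j$ is a sum of at most $k^j$ traces. Every trace in $\varphi_{xx}(x,0)$ contains, cyclically, a factor $B\Delta B$ and a further factor $\Delta$. Hence

$$|\varphi_{xx}(x,0)|\le k^2a\|B\Delta B\|_{\mathrm F},\qquad|\varphi_{yy}(0,y)|\le k^2b\|A\Gamma A\|_{\mathrm F},$$

$$|\varphi_{xy}|\le k^2ab,\qquad|\varphi_{xxy}|\le k^3a^2b,\qquad|\varphi_{xyy}|\le k^3ab^2.$$

Write $\varphi(1,1)-\varphi(0,0)$ as the sum of the increments along the two axes and $\iint\varphi_{xy}$. Taylor's theorem and (D.2) give

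$$\varphi(1,1)-\varphi(0,0)=\varphi_x(0,0)+\varphi_y(0,0)+\varphi_{xy}(0,0)+\varrho,$$

$$|\varrho|\le\tfrac12k^2\big(a\|B\Delta B\|_{\mathrm F}+b\|A\Gamma A\|_{\mathrm F}\big)+k^3\theta(a^2+b^2).$$

We bound the expected absolute value of each sum over phases.

- The terms $\varphi_x(0,0)=k\operatorname{tr}[\Delta(BA)^{k-1}B]$ are martingale differences with conditional variance at most $k^2\gamma R$. The same holds for $\varphi_y(0,0)$. By (D.3), together they contribute at most $3kR\sqrt\gamma/\theta$.

- By conditional independence, $A_t\otimes B_t=\mathbb E\{U\otimes QV\mid\mathcal F_t\}$ is a martingale. Thus $\mathbb E_0\{\Delta\otimes\Gamma\}=0$, and the terms $\varphi_{xy}(0,0)$ are martingale differences. Their squares are at most $k^4\theta^2(a^2+b^2)$, so they contribute at most $k^2\theta\sqrt R$.

- By Cauchy–Schwarz, (D.3), and (D.4), the remainders contribute at most $k^2R^2\sqrt\gamma/\theta+k^3\theta R$.

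On $\mathcal G$, the increments telescope to $\operatorname{tr}W^k$, since $A_0=B_0=0$. Using $R\ge1$,

$$\mathbb E\{|\operatorname{tr}W^k|\mathbf 1_{\mathcal G}\}\le\frac{4k^2R^2\sqrt\gamma}\theta+2k^3\theta R=6k^{5/2}R^{3/2}\gamma^{1/4}.$$

*Claim (ii).* Define

$$\omega_t=\max\{\|(A_tB_t)^tA_t\|,\ \|(B_tA_t)^tB_t\|\}.$$

Then $\omega_0=0$ and $\|W^{T+1}\|\le\omega_T$.

Suppose agent 1 sends message $t$; the other case is symmetric. Put $B=B_{t-1}=B_t$, $\Delta=A_t-A_{t-1}$, and $\nu_t=\|B\Delta B\|$. Replacing the factors $A_t$ by $A_{t-1}$ one at a time gives

$$\|(BA_t)^{t-1}B\|\le\omega_{t-1}+(t-1)\nu_t.$$

Both products defining $\omega_t$ contain $(BA_t)^{t-1}B$ as a factor. Therefore $\omega_T\le T\sum_t\nu_t$.

Let $p=\lceil\sqrt{Rn}\rceil$, and suppose $\|B\|_{\mathrm F}^2\le R$. The rank-$p$ singular value truncation $\tilde B$ satisfies $\|B-\tilde B\|\le\sqrt{R/p}$. Since $\|\Delta\|\le2$,

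$$\nu_t\le\|\tilde B\Delta\tilde B\|+4\sqrt{R/p}.$$

Take $\frac14$-nets, each of size at most $9^p$, in the unit spheres of the row and column spaces of $\tilde B$. Jensen's inequality, Lemma 3.1(ii), and a union bound give

$$\mathbb E\{\|\tilde B\Delta\tilde B\|\mid\mathcal F_{t-1}\}\le\mathbb E\{\|\tilde B(U-A_{t-1})\tilde B\|\mid\mathcal F_{t-1}\}\le2\tau+2\cdot81^pe^{-6p}.$$

Here $\tau=12\sqrt{p/n}$, and $81^pe^{-6p}\le e^{-p}\le\sqrt{R/p}$. Thus

$$\mathbb E\{\nu_t\mathbf 1_{\mathcal G}\}\le24\sqrt{p/n}+6\sqrt{R/p}\le40(R/n)^{1/4}.$$

Summing over $t$ proves the claim. ∎

## Appendix E. Proof of Lemma 3.3

Let $D(z)=\det(I-zW)$. For complex $a$ with $0<|a|<1$, put

$$Y_a=(aI-W)(I-\bar aW)^{-1}.$$

For $y=(I-\bar aW)x$, expansion gives

$$\|y\|^2-\|Y_ay\|^2=(1-|a|^2)(\|x\|^2-\|Wx\|^2).$$

Write $s_i=\sigma_i(W)$. On a subspace of codimension $i-1$ we have $\|Wx\|\le s_i\|x\|$, and hence $\|y\|\le(1+s_i)\|x\|$. The min–max principle gives

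$$\sigma_i(Y_a)^2\le1-(1-|a|^2)\frac{1-s_i}{1+s_i}\le|a|^2+2(1-|a|^2)s_i.$$

Consequently,

$$\frac{\sigma_i(Y_a)}{|a|}\le\exp\big((|a|^{-2}-1)s_i\big),\qquad\frac{|D(1/a)|}{|D(\bar a)|}=\prod_{i=1}^n\frac{\sigma_i(Y_a)}{|a|}.\tag{E.1}$$

Let $\alpha$ be the left side of (5). For $|z|\le q$,

$$D(z)=\exp\Big(-\sum_{k\ge1}\frac{z^k}k\operatorname{tr}W^k\Big),$$

so $|D(z)-1|\le2\alpha$ and $|D(z)|\le3$. Applying (E.1) with $|a|=q^3$ gives

$$|D(z)-1|\le4\exp\big((q^{-6}-1)R\big)\qquad\text{for }|z|=q^{-3}.$$

Apply Hadamard's three-circles theorem to $D-1$ with radii $q$, $q^{-1}$, and $q^{-3}$. It yields

$$|D(1/q)-1|^2\le8\alpha\exp\big((q^{-6}-1)R\big)\le\tfrac14.$$

Now apply (E.1) with $a=q$, bounding only the $n-1$ largest singular values. Since $\sigma_n(Y_q)\le\sigma_n(qI-W)/(1-q)$,

$$\frac12\le|D(1/q)|\le\frac{3\,\sigma_n(qI-W)}{q(1-q)}\exp\big((q^{-2}-1)R\big).$$

This is the claim. ∎

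## Appendix F. Proofs of Theorems 3.4 and 3.5

Since $q=1-4/\sqrt\kappa+O(1/\kappa)$, a large $\kappa_0$ ensures that

$$q(1-q)\ge\frac3{\sqrt\kappa},\qquad q^{-2}-1\le\frac{10}{\sqrt\kappa},\qquad q^{-6}-1\le\frac{30}{\sqrt\kappa},\qquad q\ge e^{-5/\sqrt\kappa}.\tag{F.1}$$

*Theorem 3.4.* If $K>d^{1/9}$, increase $\varepsilon$ to $\kappa d^{-1/9}$, which is at most one. It therefore suffices to prove $C=\Omega(d\sqrt\kappa\ln K)$ when $d\ge K^9$.

Set $R=\sqrt\kappa\ln K/200$. Suppose that the protocol supplied by Proposition 2 uses at most $nR/180$ bits. Apply Lemma 3.2(i), noting that $\gamma=O(K^{-9}\ln K)$ and $\sum_kk^{3/2}q^k=O(\kappa^{5/4})$. This gives

$$\mathbb E\Big\{\mathbf 1_{\mathcal G}\sum_{k\ge1}\frac{q^k}k|\operatorname{tr}W^k|\Big\}=O\big(\kappa^{5/4}R^{3/2}\gamma^{1/4}\big)=O(K^{-1/2}\ln^2K).$$

By (F.1), the right side of (5) is at least $K^{-0.15}/32$. For large $\kappa_0$, Markov's inequality shows that $\mathcal G$ and (5) hold together with probability at least $0.9$. On that event, Lemma 3.3 gives

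$$\sigma_n(qI-W)\ge\tfrac12\kappa^{-1/2}K^{-0.05}.$$

For large $\kappa_0$ this is incompatible with (4), which holds with probability at least $0.6$. Therefore

$$C+d\log_2(6K)+3>\frac{n\sqrt\kappa\ln K}{36000}.$$

For large $\kappa_0$, the overhead on the left is at most half the right side. This proves the lower bound. If $\varepsilon\ge1/d$, then $K\le d^{10/9}$, and Proposition 1 gives the matching upper bound. ∎

*Theorem 3.5.* Suppose $C\le d^2/K^5$ and $T\le\frac1{50}\sqrt\kappa\ln K$. Since $d\ge K^6$, the protocol supplied by Proposition 2 uses at most $2d^2/K^5$ bits.

Set $R=360d^2/(nK^5)$. Then $1\le R\le n$ and $R/n=O(K^{-5})$. Put $j=T+3\le\frac1{40}\sqrt\kappa\ln K$. Lemma 3.2(ii) gives

$$\mathbb E\{\|W^j\|\mathbf 1_{\mathcal G}\}=O(\kappa K^{-5/4}\ln^2K)=O(K^{-1/4}\ln^2K).\tag{F.2}$$

On the other hand,

$$W^j-q^jI=\sum_{i=0}^{j-1}q^iW^{j-1-i}(W-qI).$$

Apply this identity to a unit vector attaining $\sigma_n(qI-W)$. Whenever (4) holds, (F.1) gives

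$$\|W^j\|\ge q^j-\frac{\sigma_n(qI-W)}{1-q}\ge K^{-1/8}-22K^{-1/4}\ge\tfrac12K^{-1/8}.$$

Both (4) and $\mathcal G$ hold with probability at least $0.55$. For large $\kappa_0$, this contradicts (F.2). ∎
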